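\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{When does column covariance rule out\\ unbiased tests of row covariance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rows of a data matrix are usually treated as an i.i.d.\ sample, and one
would like to check this assumption using the matrix itself. For the matrix
normal model with unrestricted row and column covariances, Hoff showed that a
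test of this assumption that is both invariant and unbiased has constant
power. We remove the invariance requirement, and then determine exactly when
the conclusion survives in two large classes of restricted models. If the
residual degrees of freedom are at least the number of columns, a
semialgebraic model for the column covariance admits a non-trivial unbiased
test if and only if it has empty interior. For algebraic models we also
identify every alternative that such a test can detect. If the $n$ rows and
$p$ columns of a mean-zero matrix each follow a directed acyclic graphical
model, a non-trivial unbiased test exists if and only if some vertex that is
not joined to all of its predecessors has fewer than $n$ parents in the column
graph, or fewer than $p$ parents in the row graph. Thus unbiased testing can
be impossible even under strong restrictions on the row covariance, although,
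given two columns, any one smooth restriction makes it possible near the null
hypothesis.
\end{abstract}

\section{Introduction}

A standard description of a data matrix $Y\in\R^{n\times p}$ with dependence
along both of its indices is the matrix normal regression model
\citep{dawid},
\begin{equation}
Y\sim N_{n\times p}(XB^T,\Sigma\otimes\Psi),\qquad
B\in\R^{p\times q},\quad \Sigma\in\cM\subset\cS_p^+,\quad
\Psi\in\cP\subset\cS_n^+ .
\label{eq:model}
\end{equation}
That is, $Y=XB^T+\Psi^{1/2}Z\Sigma^{1/2}$, where $Z$ has independent standard
normal entries. Here $X$ is a known $n\times q$ matrix of rank $q<n$, and
$\cS_k^+$ is the set of $k\times k$ positive definite matrices. The sets $\cM$
and $\cP$ express what is assumed about the column and row covariances. The
usual assumption of i.i.d.\ errors is $H:\Psi=I$, which we wish to test
against $K:\Psi\ne I$. A modest requirement is that the test be unbiased, so
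that it rejects at least as often under $K$ as under $H$.

\citet{efron} observed that covariance along one index of the matrix leaks
into estimates of covariance along the other, and \citet{mural} proposed a
conservative test that allows for this. \citet{chenliu} obtained an
asymptotically valid and rate-optimal test under sparsity and eigenvalue
conditions. The closest finite-sample result is Theorem 2 of \citet{hoff},
where $\cM=\cS_p^+$ and $\cP=\cS_n^+$. It says that in the mean-zero model, a
size-$\alpha$ test that is invariant under $Y\mapsto YA^T$ for nonsingular
$A$, and has power at least $\alpha$ at all $\Psi$ with a given spectrum, has
power exactly $\alpha$ there. Hoff deduced that unbiased invariant tests have
constant power in the regression model as well. For $p=1$, \citet{pp} explain
other instances of constant power of invariant tests by a lack of
identifiability.

Hoff's theorem has three hypotheses: the test is invariant, $\Sigma$ is
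arbitrary, and $\Psi$ is arbitrary. In this article we ask how much of each is
needed. Invariance turns out to be unnecessary. This makes it possible to
study restricted column models, for which the testing problem is no longer
invariant, and to find necessary and sufficient conditions for the existence
of an unbiased test with non-constant power.

In the next section we extend Hoff's theorem to all tests, and to all column
models with a completeness property. The two main results follow. In Section 3
we take $n-q\ge p$ and show that, among semialgebraic column models, the
negative conclusion holds exactly for those with an interior point. For
algebraic models we find the set of alternatives that can be detected without
bias. In Section 4 we let both covariances follow directed graphical models,
and obtain an exact criterion for all $n\ge 2$ and all $p$. It shows, for
instance, that the negative conclusion persists when the rows are known to
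form a Markov chain of order $p$. In Section 5 we describe the possible
curvatures of a power function at the null hypothesis, which shows that this
last obstruction is a global one. Section 6 discusses non-Gaussian errors and
some remaining questions.

\section{Tests without invariance}

Fix $\alpha\in(0,1)$. A test is a Borel function $\phi(Y)\in[0,1]$. By
standard exponential family theory, its power $\beta(B,\Sigma,\Psi)$ is a real
analytic function on $\R^{p\times q}\times\cS_p^+\times\cS_n^+$. Within the
model (\ref{eq:model}), the test is \emph{similar} if $\beta=\alpha$ under
$H$, \emph{unbiased} if $\beta\le\alpha$ under $H$ and $\beta\ge\alpha$ under
$K$, and \emph{trivial} if $\beta=\alpha$ under both. In every model we
consider, $I$ is a limit of other points of $\cP$, so unbiased tests are
similar. In this section and the next, $\cP=\cS_n^+$.

Let $m=n-q$. Let the rows of $L_0\in\R^{q\times n}$ and $L\in\R^{m\times n}$
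be orthonormal bases for the column space of $X$ and its orthogonal
complement. We identify $Y$ with the pair $(Y_0,\tilde Y)=(L_0Y,LY)$. The mean
of $Y_0$ is unrestricted, and
\[
\tilde Y\sim N_{m\times p}(0,\Sigma\otimes\tilde\Psi),\qquad
\tilde\Psi=L\Psi L^T .
\]
Write $\cO_k$ for the orthogonal group. The subgroup
$\cO_X=\{E\in\cO_n:EX=X\}$ acts on the data by
$(Y_0,\tilde Y)\mapsto(Y_0,O\tilde Y)$, $O\in\cO_m$. A function of $\tilde Y$
is invariant under this action exactly when it is a function of the residual
sum of squares matrix $S=\tilde Y^T\tilde Y$. Integrals over these groups are
with respect to the uniform probability measure, and ``a.e.'' refers to
Lebesgue measure.

Call $\cM$ \emph{$k$-complete} if every bounded function $g$ on
$\R^{k\times p}$ that satisfies $g(Oy)=g(y)$ for all $O\in\cO_k$, and
$\E[g\mid\Sigma\otimes I_k]=0$ for all $\Sigma\in\cM$, vanishes a.e. This is
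bounded completeness of the Wishart family with $k$ degrees of freedom, which
is singular if $k<p$. A set with an interior point is $k$-complete for every
$k$, because an exponential family whose natural parameter ranges over an open
set is complete \citep[Theorem 4.3.1]{lr}.

Our first result combines Hoff's averaging over eigenvectors with the
completeness argument of \citet{ls}. \citet{hang} have recently used
completeness in a similar way to constrain the average power of a test at two
opposite mean shifts.

\begin{theorem}\label{thm:all}
Let $\cM$ be $m$-complete and let $\phi$ be any similar test. Then
$\int_{\cO_X}\phi(EY)\,dE=\alpha$ for a.e.\ $Y$, and
\begin{equation}
\int_{\cO_X}\beta(B,\Sigma,E\Psi E^T)\,dE=\alpha
\quad\text{for all } B,\Sigma,\Psi .
\label{eq:mean}
\end{equation}
If the integrand in (\ref{eq:mean}) is at least $\alpha$ for all $E$, then it
equals $\alpha$ for all $E$. In particular, every unbiased test is trivial.
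\end{theorem}

\begin{proof}
The test $\bar\phi(Y_0,\tilde Y)=\int_{\cO_m}\phi(Y_0,O\tilde Y)\,dO$ is also
similar. For $\Sigma\in\cM$ let
\[
h_\Sigma(y_0)=\E[\bar\phi(y_0,\tilde Y)\mid\Sigma\otimes I]-\alpha .
\]
Under $H$ the matrices $Y_0$ and $\tilde Y$ are independent, so
$\E[h_\Sigma(Y_0)]=0$ whatever the mean of $Y_0$. The normal location family
is complete, and hence $h_\Sigma=0$ a.e. Apply this to a countable dense
subset of $\cM$. Since $h_\Sigma(y_0)$ is continuous in $\Sigma$, for a.e.\
$y_0$ we have $h_\Sigma(y_0)=0$ for all $\Sigma\in\cM$. For each such $y_0$,
$m$-completeness gives $\bar\phi(y_0,\cdot)=\alpha$ a.e. This proves the first
claim. Taking expectations gives (\ref{eq:mean}), as
$EY\sim N_{n\times p}(XB^T,\Sigma\otimes E\Psi E^T)$. The remaining claims
follow from continuity of $\beta$.
\end{proof}

Hoff's theorem is the case in which $q=0$, $\cM=\cS_p^+$ and $\phi$ is
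invariant. With unrestricted covariances, unbiasedness near a single point is
already too much to ask. Nor does it help to move heteroscedasticity into the
null hypothesis, a problem raised in Section 6 of \citet{hoff}.

\begin{corollary}\label{cor:local}
Let $\cM=\cS_p^+$. A test that is unbiased on some neighborhood of one point
$(B_0,\Sigma_0,I)$ is trivial. Every unbiased test of the hypothesis that
$\Psi$ is diagonal also has constant power.
\end{corollary}

\begin{proof}
In the first case $\beta(B,\Sigma,I)=\alpha$ near $(B_0,\Sigma_0)$, so the
test is similar by analyticity. Frobenius balls about $I$ are preserved by
$\Psi\mapsto E\Psi E^T$. Theorem \ref{thm:all} therefore gives $\beta=\alpha$
on an open set, and so everywhere. In the second case, continuity gives
$\beta=\alpha$ at every diagonal $\Psi$, so the test is also unbiased for $H$
versus $K$.
\end{proof}

\section{Algebraic models for the column covariance}

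How much must be known about $\Sigma$ before a non-trivial unbiased test
appears? When $m\ge p$, a single polynomial equation is enough.

\subsection{Leakage as a mixture}

Let $\mathcal V_{p,m}$ be the set of $m\times p$ matrices with orthonormal
columns. For $U\in\mathcal V_{p,m}$ define
\[
\Sigma_U=\Sigma^{1/2}\,U^T\tilde\Psi U\,\Sigma^{1/2}.
\]
The first of two lemmas says that row covariance affects $S$ in the same way
as replacing $\Sigma$ by the random matrix $\Sigma_U$. It is an instance of
the classical commutativity of convolution for orthogonally invariant
distributions on $\cS_p^+$. Formulas for the density of $S$ go back to
\citet{khatri}.

\begin{lemma}\label{lem:mix}
Let $m\ge p$, let $g$ be a bounded function on $\cS_p^+$, and let
$G(\Sigma)=\E[g(S)\mid\Sigma\otimes I]$. If $U$ is uniform on
$\mathcal V_{p,m}$, then
$\E[g(S)\mid\Sigma\otimes\Psi]=\E[G(\Sigma_U)]$.
\end{lemma}

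\begin{proof}
We have $S\stackrel d=\Sigma^{1/2}Z^T\tilde\Psi Z\Sigma^{1/2}$ for a standard
normal $m\times p$ matrix $Z$. The Wishart matrix $W=Z^TZ$ is independent of
$U=ZW^{-1/2}$, which is uniform. With $A=U^T\tilde\Psi U$, we have
$Z^T\tilde\Psi Z=W^{1/2}AW^{1/2}$. Replacing $Z$ by $ZO$ shows that
$(A,W)\stackrel d=(O^TAO,O^TWO)$ for $O\in\cO_p$. Thus $W^{1/2}AW^{1/2}$ and
$A^{1/2}WA^{1/2}$ both have distributions that are invariant under orthogonal
conjugation. They have the same eigenvalues, and so they have the same
distribution. Finally, given $U$, the matrix
$\Sigma^{1/2}A^{1/2}WA^{1/2}\Sigma^{1/2}$ is Wishart with $m$ degrees of
freedom and scale $\Sigma_U$.
\end{proof}

It follows that any test based on $S$ that is an unbiased test of the fit of
$\cM$ for i.i.d.\ rows, with rejection probability $\alpha$ on $\cM$, is also
an unbiased test of $H$ versus $K$. The second lemma supplies such tests. It
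is the ``$D$ method'' of \citet{wijsman}, applied to the Wishart family.

\begin{lemma}\label{lem:D}
Let $m\ge p$ and let $P$ be a polynomial in the entries of a symmetric
$p\times p$ matrix. There is a bounded function $g$ such that
$\E[g(S)\mid\Sigma\otimes I]=P(\Sigma^{-1})w(\Sigma)$, where $w>0$ on
$\cS_p^+$.
\end{lemma}

\begin{proof}
Let $\eta\ge0$ be a non-zero smooth function with compact support in
$\cS_p^+$. For $i\le j$ let $D_{ij}=(1+\delta_{ij})\,\partial/\partial s_{ij}$,
and put $g(S)=|S|^{-(m-p-1)/2}P(D)\eta(S)$. Applying $D_{ij}$ to
$e^{-\tr(\Sigma^{-1}S)/2}$ multiplies it by $-(\Sigma^{-1})_{ij}$. With
$c(\Sigma)$ the Wishart normalizing constant, integration by parts gives
\begin{align*}
\E[g(S)\mid\Sigma\otimes I]
&=c(\Sigma)\int \{P(D)\eta(S)\}\,e^{-\tr(\Sigma^{-1}S)/2}\,dS\\
&=P(\Sigma^{-1})\,c(\Sigma)\int\eta(S)\,e^{-\tr(\Sigma^{-1}S)/2}\,dS .\qedhere
\end{align*}
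\end{proof}

\subsection{The detectable alternatives}

Say that a pair $(\Sigma,\Psi)\in\cM\times\cS_n^+$ is \emph{masked} if
$\Sigma_U\in\cM$ for every $U\in\mathcal V_{p,m}$. Say that $\cM$ is
\emph{algebraic} if it is the set of common zeros in $\cS_p^+$ of finitely
many polynomials. The unrestricted model is algebraic, and all of its pairs
are masked. The main result of this section is that masking is the only
obstacle to unbiased detection.

\begin{theorem}\label{thm:mask}
Let $m\ge p$.
\begin{enumerate}
\item[(a)] For any $\cM$, if $(\Sigma,\Psi)$ is masked then every unbiased
test has $\inf_B\beta(B,\Sigma,\Psi)=\alpha$.
\item[(b)] If $\cM$ is algebraic, there is a single unbiased test, depending
only on $S$, whose power exceeds $\alpha$ at every pair that is not masked.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\phi$ be unbiased. We first remove $B$ by averaging, as in the
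Hunt--Stein theorem. Let $Z$ be a standard normal $q\times p$ matrix
independent of $Y$, and put $\phi_k(\tilde y)=\E[\phi(kZ,\tilde y)]$. Let
$e_0=Y_0-\E[Y_0]$. The distribution of $(e_0,\tilde Y)$ does not involve $B$,
so $\E[\phi(kZ+e_0,\tilde Y)]$ is an average of the power of $\phi$ over $B$.
For fixed $e_0$, the total variation distance between $kZ+e_0$ and $kZ$ tends
to zero as $k\to\infty$. By dominated convergence, at every covariance pair,
\[
\E[\phi(kZ+e_0,\tilde Y)]-\E[\phi_k(\tilde Y)]\to0 .
\]
A subsequence of $\phi_k$ converges weak$^*$ in $L^\infty(\R^{m\times p})$ to a
test $\phi_*$. At every pair, the power $\beta_*$ of $\phi_*$ is a limit of
averages of $\beta$ over $B$. So $\phi_*$ is unbiased, and
$\beta_*\ge\inf_B\beta\ge\alpha$.

Now let $g(S)=\int_{\cO_m}\phi_*(O\tilde Y)\,dO$. Its Wishart mean $G$ equals
$\alpha$ on $\cM$. At a masked pair, Lemma \ref{lem:mix} gives
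\[
\int_{\cO_X}\beta_*(\Sigma,E\Psi E^T)\,dE
=\E[g(S)\mid\Sigma\otimes\Psi]=\E[G(\Sigma_U)]=\alpha .
\]
The integrand is continuous and at least $\alpha$. Hence
$\beta_*(\Sigma,\Psi)=\alpha$, which proves (a).

(b) Let $\cM$ be defined by polynomials $f_1,\dots,f_r$ of degree at most $d$.
Then $P(\Omega)=|\Omega|^{2d}\sum_jf_j(\Omega^{-1})^2$ is a polynomial. Lemma
\ref{lem:D} gives a bounded $g$ whose Wishart mean $G$ is zero on $\cM$ and
positive elsewhere. For small $\epsilon>0$ the function
$\phi=\alpha+\epsilon g(S)$ is a test, and its power is
$\alpha+\epsilon\,\E[G(\Sigma_U)]\ge\alpha$. Under $H$ we have
$\Sigma_U=\Sigma$, so the power is $\alpha$. At a pair that is not masked, the
continuous function $U\mapsto G(\Sigma_U)$ is positive somewhere, so its mean
is positive.
\end{proof}

For an example of masking in a restricted model, let $\cM$ be the $k$-factor
model. If $\Sigma$ is diagonal and $\Psi-I$ is positive semidefinite of rank at
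most $k$, then so is $\Sigma_U-\Sigma$. Such a pair is masked, however large
the spikes of $\Psi$ may be.

\subsection{Existence of unbiased tests}

A set is \emph{semialgebraic} if it is a finite union of sets defined by
finitely many polynomial equations and inequalities. Linear, graphical, factor
and separable covariance models are all of this type.

\begin{corollary}\label{cor:semi}
Let $m\ge p$ and let $\cM$ be non-empty and semialgebraic. A non-trivial
unbiased test exists if and only if $\cM$ has empty interior. In that case
there is one whose power, for each $\Sigma\in\cM$, exceeds $\alpha$ at a.e.\
$\Psi$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{thm:all}. Conversely, let $f$ be the
product of the non-zero polynomials in a description of $\cM$. The set
$\cM\cap\{f\ne0\}$ is open, and therefore empty. So the test of Theorem
\ref{thm:mask}(b) for the model $\{f=0\}$ is unbiased for $\cM$. For fixed
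$\Sigma$ and $U$, the linear map $\Psi\mapsto\Sigma_U$ takes $\cS_n^+$ onto
$\cS_p^+$. Thus $f(\Sigma_U)$ is a non-zero polynomial in $\Psi$, and a.e.\
$\Psi$ gives a pair that is not masked.
\end{proof}

Call an unbiased test \emph{strictly unbiased} if its power exceeds $\alpha$
whenever $\tilde\Psi$ is not a multiple of the identity. One linear constraint
is enough for this. In particular, if $m\ge2$, it suffices to know that two
given columns are uncorrelated.

\begin{corollary}\label{cor:lin}
Let $p$ be arbitrary, and let $\Sigma_0$ be the block of $\Sigma$ for a fixed
set of at most $m$ columns. Suppose there are a symmetric $A\ne0$ and
$s\in\{-1,1\}$ such that $\tr(A\Sigma_0^{s})=0$ throughout the non-empty model
$\cM$. Then a strictly unbiased test exists.
\end{corollary}

\begin{proof}
Discard the other columns, and enlarge $\cM$ to the algebraic model
$\{\tr(A\Sigma^s)=0\}$. This set is non-empty, so now $2\le p\le m$. If
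$\tilde\Psi$ is not scalar, we can choose $U$ so that
$\Lambda=U^T\tilde\Psi U$ is not scalar. The matrix
$A'=\Sigma^{s/2}A\Sigma^{s/2}$ is non-zero with zero trace, so it is not scalar
either. If the pair were masked, then
$\tr(A\Sigma_{UO}^s)=\tr(A'O^T\Lambda^sO)$ would vanish for all $O\in\cO_p$. In
terms of eigenvalues, $\sum_ia'_i\lambda^s_{\pi(i)}$ would vanish for every
permutation $\pi$. But exchanging two unequal $\lambda$'s that are matched with
two unequal $a'$'s changes this sum. The result follows from Theorem
\ref{thm:mask}(b).
\end{proof}

For models with no algebraic structure, Theorem \ref{thm:all} still has a
converse, at the cost of a factor of two in the degrees of freedom.

\begin{corollary}
If a non-empty model $\cM$ is not $k$-complete and $m\ge\max(p,2k)$, then a
non-trivial unbiased test exists.
\end{corollary}

\begin{proof}
Let $g_0$ be a function that violates $k$-completeness, and let
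$G_0(\Sigma)=\E[g_0\mid\Sigma\otimes I_k]$. Then $G_0$ vanishes on $\cM$, but
not on all of the $k$-complete set $\cS_p^+$. Multiply the values of $g_0$ on
two disjoint blocks of $k$ rows of $O\tilde Y$, and average over $O\in\cO_m$.
This gives a bounded function $g(S)$ with Wishart mean $G_0^2$. By Lemma
\ref{lem:mix} the test $\alpha+\epsilon g$ is unbiased. It is non-trivial
because $\Psi\mapsto\Sigma_U$ is onto $\cS_p^+$.
\end{proof}

\section{Graphical models for rows and columns}

We now restrict both covariances and allow any number of columns. In this
section the mean is zero, so that $m=n$.

A \emph{recursive model} in dimension $d$, or Gaussian directed acyclic
graphical model, is specified by parent sets
$\pa(j)\subset\{1,\dots,j-1\}$. It consists of the covariance matrices of all
vectors of the form
\[
x_j=\sum_{i\in\pa(j)}b_{ji}x_i+\tau_jz_j,\qquad j=1,\dots,d,
\]
where $b_{ji}\in\R$, $\tau_j>0$ and the $z_j$ are independent standard normals.
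Define the \emph{order} of the model as
\[
\kappa=\min\{|\pa(j)|:|\pa(j)|<j-1\}.
\]
The minimum of the empty set is $\infty$, and in this case the model is
$\cS_d^+$. Otherwise $\kappa\le d-2$, and there are two variables $x_i,x_j$
that are independent given a set $C$ of $\kappa$ others throughout the model:
take $j$ to attain the minimum, $C=\pa(j)$, and $i<j$ outside $C$.
Equivalently, the inverse of the covariance matrix of $(x_i,x_j,x_C)$ has a
zero in position $(1,2)$. Diagonal matrices form a model of order $0$.
Nonstationary Markov chains of order $k\le d-2$ form a model of order $k$.

\begin{theorem}\label{thm:dag}
In the mean-zero model with $n\ge2$, let $\cM$ and $\cP$ be recursive models of
orders $\kappa_c$ and $\kappa_r$. A non-trivial unbiased test of $H$ versus $K$
exists if and only if
\[
\kappa_c<n\qquad\text{or}\qquad\kappa_r<p .
\]
If $\kappa_c<n$, there is a test that is strictly unbiased against all of
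$\cS_n^+$.
\end{theorem}

Hoff's setting is $\kappa_c=\kappa_r=\infty$. The theorem shows that his
conclusion holds, for all tests, in row models with at most $n(p+1)$
parameters, and in column models with at most $p(n+1)$ parameters. Taking
$n=\kappa_c=p-2$ also shows that the condition $m\ge p$ in Corollary
\ref{cor:semi} cannot be relaxed by more than one.

\subsection{Two lemmas}

The first lemma lets us apply Theorem \ref{thm:all} to the column model.

\begin{lemma}\label{lem:comp}
A recursive column model of order $\kappa_c\ge n$ is $n$-complete.
\end{lemma}

\begin{proof}
We use induction on $p$. The claim holds if $\kappa_c=\infty$, which includes
$p=1$. Otherwise $n\le\kappa_c\le p-2$, so the last column has at least $n$
parents. The model for the first $p-1$ columns $V$ has order at least $n$. Let
$g(V,y)$ be bounded and $\cO_n$-invariant, with mean zero throughout the model.
For a standard normal $z\in\R^n$ put
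\[
h_b(V)=\E[g(V,V_{\pa(p)}b+z)\mid V].
\]
This function is bounded and $\cO_n$-invariant, and has mean zero throughout
the model for $V$. By induction, for a.e.\ $V$ it vanishes for all rational
$b$, and so for all $b$ by continuity. For a.e.\ $V$ the matrix $V_{\pa(p)}$
has rank $n$, so $V_{\pa(p)}b$ ranges over $\R^n$. Completeness of the normal
location family gives $g(V,\cdot)=0$ a.e.
\end{proof}

A restricted row model is not closed under $\Psi\mapsto E\Psi E^T$, so
(\ref{eq:mean}) no longer conflicts directly with unbiasedness. We will use
instead the singular row covariances of rank $p$ on the boundary of the model.

\begin{lemma}\label{lem:bdry}
Let $n>p$ and let $\cP$ be a recursive row model of order $\kappa_r\ge p$. Let
$f$ be a bounded function on $\R^{n\times p}$ with $\int_{\cO_n}f(EY)\,dE=0$
a.e. If $\E[f\mid I\otimes\Psi]\ge0$ for all $\Psi\in\cP$, then
$\E[f\mid I\otimes\Psi]=0$ for all $\Psi\in\cS_n^+$.
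\end{lemma}

\begin{proof}
Since $\kappa_r\ge p$, each row $j\le p$ has all earlier rows as parents, and
each row $j>p$ has at least $p$ parents. For $j>p$ choose $C_j\subset\pa(j)$ of
size $p$, and let $Y_{C_j}$ be the $p\times p$ matrix of these rows. The model
then contains every distribution generated as follows. The first $p$ rows form
a matrix $A\sim N_{p\times p}(0,I\otimes\Psi_0)$ with $\Psi_0\in\cS_p^+$, and
the later rows are
\[
y_j=Y_{C_j}^Tb_j+\tau z_j,\qquad j=p+1,\dots,n,
\]
where $b_j\in\R^p$, $\tau>0$ and the $z_j$ are independent standard normal
vectors.

At $\tau=0$ this recursion defines a polynomial map $Y=F(A,b)=V(b)A$, where
$V(b)=F(I,b)$. On the set where all $Y_{C_j}$ are nonsingular it has a smooth
inverse, given by the first $p$ rows of $Y$ and
$\hat b_j=(Y_{C_j}^T)^{-1}y_j$. This set and its preimage are complements of
zero sets of non-zero polynomials. So $F$ is a diffeomorphism between open sets
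of full measure.

Give $b$ a bounded continuous probability density $\pi$, and let $p_0$ be the
density of $A$. For $\tau>0$ the resulting mixture has density
\[
p_0(A)\prod_{j>p}|\det Y_{C_j}|^{-1}\;
\E_z\Big[\pi\Big(\big(\hat b_j-\tau(Y_{C_j}^T)^{-1}z_j\big)_{j>p}\Big)\Big]
\]
at a.e.\ $Y$. As $\tau\to0$ this converges to
$p_0(A)\pi(\hat b)\prod_j|\det Y_{C_j}|^{-1}$. The limit is the density of
$F(A,b)$, because the Jacobian of $F$ is block triangular. By Scheff\'e's lemma
the convergence holds in total variation. Therefore the function
\[
\gamma(\Psi_0,b)=\E[f(V(b)A)\mid\Psi_0,b]
\]
satisfies $\int\gamma(\Psi_0,b)\pi(b)\,db\ge0$. Since $\pi$ is arbitrary, for
each $\Psi_0$ we have $\gamma(\Psi_0,b)\ge0$ for a.e.\ $b$.

Next, let $W\in\R^{n\times p}$ and $Z\in\R^{p\times p}$ be independent standard
normal matrices. The distribution of $WZ$ is absolutely continuous and
invariant under left multiplication by $\cO_n$, so $\E[f(WZ)]=0$. Write
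$W=V(b)A_0$, where $(A_0,b)=F^{-1}(W)$ has an a.e.\ positive density. Given
$W$, we have $A_0Z\sim N_{p\times p}(0,I\otimes A_0A_0^T)$. Hence
\[
\E[\gamma(A_0A_0^T,b)]=\E[f(WZ)]=0 .
\]
The integrand on the left is non-negative a.e., so it vanishes a.e. As $\gamma$
is continuous in $\Psi_0$, for a.e.\ $b$ we have $\gamma(\Psi_0,b)=0$ for all
$\Psi_0\in\cS_p^+$.

Finally, let $f^*(Y)=\int_{\cO_p}f(YO)\,dO$. For fixed $b$, regard
$f^*(V(b)A)$ as a function of $A^T\sim N_{p\times p}(0,\Psi_0\otimes I)$. It is
bounded and left $\cO_p$-invariant, and its mean is $\gamma(\Psi_0,b)$. Since
$\cS_p^+$ is $p$-complete, $f^*(F(A,b))=0$ for a.e.\ $(A,b)$, and so $f^*=0$
a.e. Every distribution $N_{n\times p}(0,I\otimes\Psi)$ is invariant under
right multiplication by $\cO_p$. Thus
$\E[f\mid I\otimes\Psi]=\E[f^*\mid I\otimes\Psi]=0$.
\end{proof}

\subsection{Proof of the criterion}

\begin{proof}[Proof of Theorem \ref{thm:dag}]
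First suppose that $\kappa_c\ge n$ and $\kappa_r\ge p$, and let $\phi$ be
unbiased. It is similar, so Lemma \ref{lem:comp} and Theorem \ref{thm:all} give
$\int\phi(EY)\,dE=\alpha$ a.e. If $n\le p$, then $\kappa_r=\infty$ and $\phi$
is trivial by Theorem \ref{thm:all}. If $n>p$, then $\phi$ is trivial by Lemma
\ref{lem:bdry}, applied to $f(Y)=\phi(Y\Sigma^{1/2})-\alpha$ for each
$\Sigma\in\cM$.

Next suppose that $\kappa_c<n$, and let columns $y_i$ and $y_j$ be independent
given a matrix $V$ of $\kappa_c$ other columns. If $n\ge\kappa_c+2$, Corollary
\ref{cor:lin} gives a strictly unbiased test. In the remaining case
$\kappa_c=n-1\ge1$. Let $v$ be the first column of $V$, and define $r\in\R^n$
by $r^Ty=\det[V\ y]$. Then $r^TV=0$, and $r\neq0$ almost surely. Put
\[
g=\sgn(r^Ty_i)\sgn(v^Ty_i)\cdot\sgn(r^Ty_j)\sgn(v^Ty_j).
\]
Given $V$, the columns $y_a$, $a\in\{i,j\}$, are independent with distributions
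of the form $N_n(V\theta_a,\sigma_a^2\Psi)$. So
$(\xi,\zeta)=(r^Ty_a,v^Ty_a)$ is a nonsingular normal pair in which $\xi$ has
mean zero and the covariance is $\sigma_a^2r^T\Psi v$. The conditional mean of
$\sgn\zeta$ given $\xi$ is strictly increasing, constant or strictly decreasing
according to the sign of this covariance. By symmetry of $\xi$, the mean of
$\sgn\xi\,\sgn\zeta$ has the sign of $r^T\Psi v$. This sign is the same for
$a=i$ and $a=j$. Therefore $\E[g\mid V]\ge0$, with equality exactly when
$\det[V\ \Psi v]=0$. If $\Psi$ is scalar, the determinant is identically zero.
Otherwise it is a non-zero polynomial in $V$, as is seen by taking $v$ not to
be an eigenvector and completing $v,\Psi v$ to a basis. Hence
$\alpha+\min(\alpha,1-\alpha)g$ is strictly unbiased. In both cases the test is
non-trivial, because $\cP$ contains all positive diagonal matrices.

Finally suppose that $\kappa_r<p$, and let rows $i$ and $j$ be independent
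given a set $C$ of $\kappa_r$ rows. Take the submatrix of $Y$ with rows
$(i,j,C)$ and the first $\kappa_r+1$ columns. It can be written as
$\Psi_0^{1/2}Z\Sigma_0^{1/2}$, where $(\Psi_0^{-1})_{12}=0$. Its columns are
orthogonal to a unique line, spanned by a vector $u$. The line orthogonal to
the columns of $Z$ is uniformly distributed, so the line through $u$ is
distributed as the line through a $N(0,\Psi_0^{-1})$ vector. Consequently
\[
\log|u_1/u_2|\stackrel d=\delta+\log|T|,\qquad
\delta=\tfrac12\log\{(\Psi_0^{-1})_{11}/(\Psi_0^{-1})_{22}\},
\]
where $T$ is standard Cauchy. The density of $\log|T|$ is $1/(\pi\cosh x)$,
which is symmetric and strictly decreasing in $|x|$. So the size-$\alpha$ test
that rejects when $\big|\log|u_1/u_2|\big|$ is large has power $\alpha$ if
$\delta=0$, and greater power otherwise. We have $\delta=0$ under $H$, and
$\delta\ne0$ for diagonal $\Psi$ with $\psi_{ii}\ne\psi_{jj}$.
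\end{proof}

\section{Power near the null hypothesis}

Return to the regression model with $\cM=\cS_p^+$. By Corollary
\ref{cor:local}, the obstruction for unrestricted $\Psi$ is present in every
neighborhood of $H$. Is the same true for restricted row models?

Let $\cT$ be the space of symmetric $m\times m$ matrices with zero trace,
equipped with the Frobenius inner product. We measure departures from $H$ by
$\Delta=m\tilde\Psi/\tr(\tilde\Psi)-I\in\cT$. Equation (\ref{eq:mean}) is a
mean value property, like that of the Poisson integrals of
\citet{furstenberg}. It forces the curvature of a power function to have zero
trace. With two columns available, this is the only restriction.

\begin{theorem}\label{thm:curv}
Let $m\ge2$ and $p\ge2$, and let $Q$ be a quadratic form on $\cT$. There is a
test whose power depends only on $\Delta$ and equals
$\alpha+\epsilon Q(\Delta)+O(\|\Delta\|^3)$ for some $\epsilon>0$ if and only
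if $Q$ has zero trace.
\end{theorem}

\begin{proof}
Such a test is similar, so (\ref{eq:mean}) gives
$\int_{\cO_m}Q(O\Delta O^T)\,dO=0$ for all $\Delta\in\cT$. Summing over an
orthonormal basis of $\cT$ shows that $Q$ has zero trace.

For the converse, we first show that the forms
$Q_{uv}(\Delta)=(u^T\Delta v)^2$, with $u,v$ orthonormal, span all quadratic
forms on $\cT$. By duality, it is enough to show that a quadratic form $R$ that
vanishes at all the matrices $uv^T+vu^T$ is zero. For unit vectors $a,b$, the
vectors $a+b$ and $a-b$ are orthogonal, so $aa^T-bb^T$ is a multiple of such a
matrix. Fix a unit vector $c$. Then $R$ vanishes at $aa^T-cc^T$, at
$bb^T-cc^T$ and at their difference, so its bilinear form vanishes on this
pair. The matrices $aa^T-cc^T$ span $\cT$, and hence $R=0$.

We can therefore write $Q$ as a finite sum $\sum_ic_iQ_{u_iv_i}$. Each $Q_{uv}$
has trace $1/2$, so $\sum_ic_i=0$. With $y_1,y_2$ the first two columns of
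$\tilde Y$, define
\[
t_{uv}=\log\frac{(u^Ty_1)^2(v^Ty_1)^2}{\det([u\ v]^T[y_1\ y_2])^2},
\qquad t=\sum_ic_it_{u_iv_i}.
\]
Write $[y_1\ y_2]=\tilde\Psi^{1/2}Z\Gamma$, where $\Gamma$ is the upper
triangular Cholesky factor of the leading $2\times2$ block of $\Sigma$. The
factor $\Gamma$ adds the same constant to every $t_{uv}$, and the scale of
$\tilde\Psi$ cancels. So the distribution of $t$ depends only on $\Delta$. By
scaling the numerator and denominator separately, we find that, up to a
constant not depending on $(u,v,\tilde\Psi)$, the mean of $t_{uv}$ is
\[
\log\frac{(u^T\tilde\Psi u)(v^T\tilde\Psi v)}
{(u^T\tilde\Psi u)(v^T\tilde\Psi v)-(u^T\tilde\Psi v)^2}
=Q_{uv}(\Delta)+O(\|\Delta\|^3).
\]
Thus $\E[t]=Q(\Delta)+O(\|\Delta\|^3)$.

It remains to replace $t$ by a bounded statistic. Let $J(h)$ be the Taylor
polynomial of degree two of $\Delta\mapsto\E[h(t)]$ at zero, where $h$ is
bounded or is the identity. By differentiation of the normal density, the
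coefficients of $J(h)$ are null expectations of $h(t)$ times fixed polynomials
in $\tilde Y$. The statistic $t$ is square integrable, being a linear
combination of logarithms of scaled chi-squared variables. Hence $J(h_k)\to Q$
if $h_k$ is truncation at $\pm k$. The set $\{J(h):h\text{ bounded}\}$ is a
linear subspace of a finite-dimensional space, so it is closed. It therefore
contains $Q$, and the corresponding test $\alpha+\epsilon h(t)$ has the
required power.
\end{proof}

\begin{corollary}\label{cor:smooth}
Let $m\ge2$ and $p\ge2$. Suppose there is a non-zero $A\in\cT$ such that
$\tr(A\Delta)=o(\|\Delta\|)$ as $\Delta\to0$ within the row model $\cP$. Then
there is a similar test whose power exceeds $\alpha$ for all $B$, all
$\Sigma\in\cS_p^+$, and all $\Psi\in\cP$ for which $\Delta$ is non-zero and
sufficiently small.
\end{corollary}

\begin{proof}
Normalize $A$ so that $\|A\|=1$, and apply Theorem \ref{thm:curv} to
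$Q(\Delta)=\|\Delta\|^2-(\dim\cT)\{\tr(A\Delta)\}^2$.
\end{proof}

In the mean-zero model, the corollary applies to every recursive row model of
finite order, since the constraint $(\Psi_0^{-1})_{12}=0$ gives
$\Delta_{ij}=O(\|\Delta\|^2)$. So if $2\le p\le\kappa_r<\infty$, some similar
tests have power above $\alpha$ at all non-scalar alternatives close to $H$. By
Theorem \ref{thm:dag}, each of them is biased farther away.

\section{Discussion}

The constructions above extend to elliptically contoured errors, meaning that
$\mathrm{vec}(Z)$ is spherically symmetric and non-zero almost surely. The
power of a scale-invariant test based on $\tilde Y$ is the same for all such
errors. The two explicit tests in Section 4 and the tests in Section 5 are
scale invariant. If $\cM$ is an algebraic cone, the compactly supported
function $g$ in Theorem \ref{thm:mask}(b) can be replaced by the bounded,
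scale-invariant function $\int_0^\infty g(tS)\,dt/t$. Its Wishart mean is
$\int_0^\infty G(t\Sigma)\,dt/t$, which is again zero on $\cM$ and positive
elsewhere.

Our results settle questions of existence, and say little about efficiency.
Most of the tests are randomized, and their power may exceed $\alpha$ only
slightly. Two existence questions also remain open. When $m<p$, we have an
exact criterion for recursive column models, but not for all algebraic ones.
For row models, Corollary \ref{cor:smooth} is only local, and Theorem
\ref{thm:dag} covers only the recursive, mean-zero case. Lemma \ref{lem:bdry}
suggests that a general criterion will have to involve the singular matrices on
the boundary of the row model.

\end{document}
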